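\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{lem}[theorem]{\bf Lemma}
\newtheorem{cor}[theorem]{\bf Corollary}
\newtheorem{rmk}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bfseries How Many Data-Driven Penalty Weights Does Uniform Variable Selection Need Under Restricted Isometry?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum of LASSO, group and fusion penalties has three tuning parameters, and its adaptive version takes one more number from the data for every term. We determine how many such numbers are needed. The setting is regression with Gaussian noise, $n$ observations, $p\geq2n$ predictors, and sparsity $s$ below $n$ by a logarithmic factor. The design is fixed, and its restricted isometry constants of order $r\leq 3s$ are at most $\sqrt{r/n}$ up to logarithms. The penalized estimator must find the support and attain an error of order $\sigma\sqrt{s\log p/n}$, uniformly over all $s$-sparse vectors whose nonzero entries exceed a multiple of that rate. We prove that the least number of seminorm penalties with data-driven multipliers that achieves this is $\max(1,s^2/n)$, up to powers of $\log p$. The lower bound holds for all seminorms and all tuning rules, including rules that know the truth. It uses signals whose entries differ in size by polynomial factors. The upper bound is attained by a LASSO whose weights are shared through hash tables. For arbitrary convex penalties, the same quantity gives the number of bits of data that must enter the choice of penalty.
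\end{abstract}

{\bf Keywords:} Adaptive LASSO, Tuning parameters, Selection consistency, Convex regularization, Lower bounds.

\section{Introduction:}

Penalized regression is often asked to name the relevant predictors and to estimate their effects in a single convex program. When one penalty is not enough, there are two standard remedies. One is to add penalties and tune their multipliers. The other is to let a pilot estimate set a separate weight for every coefficient \citep{zou2006}.

The Adaptive Weighted Group Fused LASSO of \citet{reed2026} uses both. With $G$ groups, its penalty is
\begin{equation}
\lambda_1\sum_{j=1}^p a_j|\beta_j|+\lambda_2\sum_{g=1}^G b_g\|\beta_g\|_2+\lambda_3\sum_{j=2}^p c_j|\beta_j-\beta_{j-1}|.
\label{eq:awgf}
\end{equation}
The three multipliers come from cross-validation, and the $2p+G-1$ weights come from a pilot fit. The stated goal is the oracle property under restricted eigenvalue conditions, for sparsity up to nearly $n/\log p$.

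This raises a basic question. Could three well-designed penalties, perfectly tuned, make the adaptive weights unnecessary? If not, how much of the data must the penalty be allowed to see? We answer both questions, up to logarithmic factors, for designs with nearly optimal restricted isometry.

\subsection{Background Literature:}

The oracle property was formulated by \citet{fan2001}. The LASSO selects consistently only under an irrepresentable condition \citep{zhao2006,zou2006}. For a Gaussian design this condition holds at a given signal once $n\gtrsim s\log p$ \citep{wainwright2009}. The usual guarantee that it holds at all signals at once requires $n\gtrsim s^2\log p$. Similar conditions govern other norms \citep{lee2015,graczyk2023}, and \citet{su2017} quantify the false discoveries along the LASSO path. Reweighting and nonconvex penalties remove the condition \citep{vandegeer2011,fan2014,loh2017}. These results compare particular estimators. They do not say what the best family of convex penalties could do.

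Several lower bounds cover whole classes of procedures. \citet{oymak2015} show that combining given norms may not improve, in order, on the best of them in noiseless recovery. \citet{zhang2017} bound the prediction error of coordinate-separable penalties on a specially built design. \citet{celentano2022} bound the estimation error of convex penalties when $n$ and $p$ are proportional. \citet{chen2026} show that $n\gtrsim s^2$ is necessary for every selection algorithm if both the signal and the noise are chosen after seeing a Gaussian design. Our noise is Gaussian, so selection is possible far beyond that point, and the obstruction concerns the form of the estimator.

To our knowledge, two issues have remained open.
\begin{enumerate}
\item \textbf{Many tuned penalties.} No lower bound for selection covers a growing number of arbitrary penalties whose multipliers depend on the response.
\item \textbf{Few adaptive weights.} Guarantees for reweighting use one weight per predictor. It has not been known how far this number can be reduced.
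\end{enumerate}

\subsection{Our Contribution:}

Suppose that the noise is Gaussian, that $p\geq2n$, and that the restricted isometry constants satisfy $\delta_r\leq\nu\sqrt{r/n}$ for $r\leq3s$. A Gaussian design has $\nu=9\sqrt{\log p}$ with high probability. Suppose also that $\nu^6s\log^3p$ is at most a small multiple of $n$. We ask for the correct support together with an error of order $\sigma\sqrt{s\log p/n}$. This is a form of the weak oracle property of \citet{lv2009}. We ask for it uniformly over $s$-sparse signals whose nonzero entries exceed a multiple of that rate.

\begin{enumerate}
\item The least number $d^*$ of seminorm penalties with tuned multipliers that achieves this satisfies
\[
\frac{c}{\nu^{16}\log^5p}\cdot\frac{s^2}{n}\ \leq\ d^*\ \leq\ 1+C\nu^2\log^4p\cdot\frac{s^2}{n}
\]
(Theorem~\ref{thm:main}). For logarithmic $\nu$, no three seminorms suffice once $s$ exceeds $\sqrt n$ by a power of $\log p$. On the other hand, at $s=n^{0.6}$ and polynomial $p$, about $n^{0.2}$ tuned numbers can replace the $p$ adaptive weights.

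\item If the data choose from a list of $M$ arbitrary convex penalties, the least possible $\log M$ is again $s^2/n$, up to powers of $\nu$ and $\log p$ and an additive constant. This lower bound survives when a comparable number of false selections is tolerated (Theorem~\ref{thm:lower}).

\item The lower bound on the number of seminorms also holds for signals that are sparse, grouped and piecewise constant at once. Here the design condition is imposed on the group sums (Corollary~\ref{cor:fused}).
\end{enumerate}

The lower bound places the signals on a high-dimensional cube. A procedure with few tuning parameters must treat two nearly opposite corners alike, and convexity then relates its residuals at those corners. The tools are the bound of \citet{welch1974} and the diameter principle of \citet{kleitman1966}. The upper bound borrows the count-min sketch \citep{cormode2005} and list-disjunct matrices \citep{indyk2010}. We use none of the theorems of \citet{reed2026}.

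Section 2 defines the procedures and constructs the estimator. Section 3 proves the two bounds. Section 4 discusses their scope.

\section{Statistical Methodology}

\subsection{Model formulation:}

Let $Y=X\beta^0+\varepsilon$, where $X\in\R^{n\times p}$ is fixed and the errors are independent with $\varepsilon_i\sim N(0,\sigma^2/w_i)$. The observation weights $W=\mathrm{diag}(w_1,\ldots,w_n)$ are known, as when school averages are weighted by enrollment. Put $Z=W^{1/2}X/\sqrt n$, $y=W^{1/2}Y/\sigma$ and $\beta=\sqrt n\,\beta^0/\sigma$. Then
\[
y=Z\beta+\xi,\qquad \xi\sim N(0,I_n).
\]
We work in these units. An error of $R\sqrt s$ for $\beta$ is an error of $R\sigma\sqrt{s/n}$ for $\beta^0$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $z_j$ for the columns of $Z$, and $e_j$ for the coordinate vectors. For an index set $F$, the matrix $Z_F$ has the columns in $F$, and $v_F$ is $v$ with its entries outside $F$ set to zero or omitted. Let
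\[
E=Z^\top Z-I_p,\qquad \delta_r=\max_{|F|\leq r}\|E_{FF}\|.
\]
For disjoint sets, $\|Z_F^\top Z_{F'}\|\leq\delta_{|F|+|F'|}$. Let $\Theta(s,b,\bar b)$ be the set of vectors with at most $s$ nonzero entries, each between $b$ and $\bar b$ in absolute value.

A \emph{procedure} chooses a convex penalty $P$ and returns
\begin{equation}
\hb\in\arg\min_{v\in\R^p}\Big\{\tfrac12\|y-Zv\|^2+P(v)\Big\}.
\label{eq:est}
\end{equation}
Its choices may be any measurable functions of $y$, of an independent random seed, and even of $\beta$. It may also abstain, which counts as a failure. We study two classes.
\begin{itemize}
\item A \emph{$d$-parameter procedure} has fixed seminorms $\Omega_1,\ldots,\Omega_d$ and chooses $P=\sum_\ell\lambda_\ell\Omega_\ell$ with $\lambda\in[0,\infty)^d$.
\item An \emph{$M$-menu procedure} has fixed proper convex functions $\Omega_1,\ldots,\Omega_M$ and chooses $P=\lambda\Omega_\ell$ with $\ell\leq M$ and $\lambda>0$.
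\end{itemize}
The fixed penalties may depend on $Z$ and on the signal class in any way. With nonrandom weights, \eqref{eq:awgf} gives a $3$-parameter procedure. With adaptive weights it gives a $(2p+G-1)$-parameter procedure. Tuning any convex penalties over a grid of $M$ points gives an $M$-menu procedure.

We say that the procedure \emph{succeeds at level $(R,f)$} if
\[
\|\hb-\beta\|\leq R\sqrt s\qquad\text{and}\qquad|\supp\hb\setminus\supp\beta|\leq f.
\]
When $f=0$ and $b>R\sqrt s$, success implies exact recovery of the support.

\subsection{The Hashed-Weight LASSO Estimator:}
\label{sec:hash}

The weights of our estimator are built from the following tables.

\begin{lem}
\label{lem:hash}
Let $u\geq1$ be an integer and $0<\alpha\leq1$. Put $Q=\lceil6u/\alpha\rceil$ and $\rho=\lceil3\log_2(2p)/\alpha\rceil$. There are maps $\pi_1,\ldots,\pi_\rho$ from $\{1,\ldots,p\}$ to $\{1,\ldots,Q\}$ with the following property. For every set $F$ with $|F|\leq u$, fewer than $u$ indices $j\notin F$ satisfy
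\[
\#\{i:\pi_i(j)\in\pi_i(F)\}\geq\alpha\rho.
\]
\end{lem}

\begin{proof}
Choose all values of the maps independently and uniformly. Fix $F$ and a disjoint set $F'$ of size $u$. Given the values on $F$, the $\rho u$ events $\{\pi_i(j)\in\pi_i(F)\}$ with $j\in F'$ are independent. Each has probability at most $\alpha/6$. By Chernoff's bound, at least $\alpha\rho u$ of them occur with probability at most $(e/6)^{\alpha\rho u}\leq(2p)^{-3u}$. There are at most $(2p)^{2u}$ pairs $(F,F')$, so some choice of maps works for all of them.
\end{proof}

For the rest of this section, let $s\geq2$ and let $\delta$ be a known number with
\begin{equation}
\delta_{3s}\leq\delta\leq\frac1{17\log_2s}.
\label{eq:delta}
\end{equation}
Let $m_0=2^L$ be the least power of two that is at least $\max(1,144\delta^2s)$. Either $m_0=1$ or $m_0<288\delta^2s$. In both cases $m_0\leq s$ and $L^2m_0\leq s$.

For each of the $L$ levels $u=1,2,4,\ldots,m_0/2$, put $H_u=\sqrt{m_0/u}$ and apply Lemma~\ref{lem:hash} with $\alpha=1/(LH_u)$. Call each set $\pi_i^{-1}(\{\cdot\})$ a \emph{bucket}. A level has at most $28m_0L^2\log_2(2p)$ buckets. List the buckets of all levels as $I_1,\ldots,I_{d-1}$, so that
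\begin{equation}
d\leq1+28\,m_0L^3\log_2(2p).
\label{eq:d}
\end{equation}
For $\lambda\in[0,\infty)^{d-1}$ define the weights
\[
a_j(\lambda)=1+\sum_{\ell=1}^{d-1}\lambda_\ell\mathbf 1\{j\in I_\ell\}.
\]
The \emph{hashed-weight LASSO} is \eqref{eq:est} with $P(v)=\mu\sum_ja_j(\lambda)|v_j|$. This penalty is a nonnegative combination of the $d$ seminorms $\|v\|_1$ and $\|v_{I_\ell}\|_1$.

The next lemma shows that these weights can be large on a few chosen predictors while staying small on the support.

\begin{lem}
\label{lem:cover}
Let $|S|\leq s$. Let $(\phi_j)_{j\notin S}$ be nonnegative numbers whose $i$th largest is at most $\sqrt{m_0/i}$ for $i\leq m_0$. Then some $\lambda\in[0,\sqrt{m_0}]^{d-1}$ satisfies $a_j(\lambda)\geq\phi_j$ for all $j\notin S$ and $\|a(\lambda)_S\|\leq3\sqrt s$.
\end{lem}

\begin{proof}
Rank the $\phi_j$ in decreasing order. Entries of rank $m_0$ or more are at most $1$, so the constant term covers them. Let $F_u$ contain the indices with rank in $[u,2u)$. Then $|F_u|\leq u$ and $\phi_j\leq H_u$ on $F_u$.

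Give the multiplier $H_u/\rho$ to each bucket of level $u$ that meets $F_u$, and zero to the other buckets of that level. Level $u$ then adds exactly $H_u$ to each weight in $F_u$, and at most $H_u$ to any weight. By Lemma~\ref{lem:hash}, it adds less than $1/L$ to all but at most $u$ of the weights in $S$. Its contribution to $a(\lambda)_S$ therefore has norm at most $\sqrt s/L+\sqrt{m_0}$. Summing over the levels and the constant term gives $\|a(\lambda)_S\|\leq2\sqrt s+L\sqrt{m_0}\leq3\sqrt s$.
\end{proof}

\subsection{Computational Algorithm:}

For a set $S$ with $|S|\leq s$ and signs $\tau\in\{-1,1\}^S$, define the linear expression
\[
D(\lambda)=Z^\top Z_S(Z_S^\top Z_S)^{-1}\big(a_j(\lambda)\tau_j\big)_{j\in S}.
\]
The number $D_j(\lambda)$ is the correlation that shrinkage on $S$ induces between predictor $j$ and the residual. We tune $\lambda$ by solving
\begin{equation}
\lambda\in[0,\sqrt{m_0}]^{d-1},\qquad\|a(\lambda)_S\|\leq3\sqrt s,\qquad a_j(\lambda)\geq2|D_j(\lambda)|\quad(j\notin S).
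\label{eq:tune}
\end{equation}
This system consists of linear constraints and one second-order cone constraint. The pilot below is the Dantzig selector of \citet{candes2007}.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: The hashed-weight LASSO}

\smallskip
\textbf{Input.} $y$, $Z$, $s$, the buckets, and $t_0=2\sqrt{\log(40p)}$.

\textbf{Step 1.} Let $\widetilde\beta$ minimize $\|v\|_1$ subject to $\|Z^\top(y-Zv)\|_\infty\leq t_0$.

\textbf{Step 2.} Put $S=\{j:|\widetilde\beta_j|>9t_0\sqrt s\}$ and $\tau=\sign(\widetilde\beta_S)$.

\textbf{Step 3.} Solve \eqref{eq:tune}. If $|S|>s$, take $\lambda=0$ instead.

\textbf{Step 4.} Round each $\lambda_\ell$ down to a multiple of $1/(8ds)$.

\textbf{Output.} The hashed-weight LASSO with this $\lambda$ and $\mu=5t_0$.
\end{minipage}}
\end{center}

\subsection{Selection of Regularization Parameters:}

Raising a weight also changes $D(\lambda)$, so the solvability of \eqref{eq:tune} needs a fixed point argument.

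\begin{prop}
\label{prop:fixed}
Under \eqref{eq:delta}, the system \eqref{eq:tune} has a solution for every $S$ with $|S|\leq s$ and every $\tau$. After the rounding in Step 4, any solution satisfies $\|a(\lambda)_S\|\leq3\sqrt s$ and $|D_j(\lambda)|\leq a_j(\lambda)-1/4$ for all $j\notin S$.
\end{prop}

\begin{proof}
Let $\mathcal K$ be the nonempty compact convex set defined by the first two constraints in \eqref{eq:tune}. For $\lambda\in\mathcal K$ and a set $F$ of $i\leq s$ indices outside $S$,
\[
\|D(\lambda)_F\|\leq\frac{\delta}{1-\delta}\|a(\lambda)_S\|\leq6\delta\sqrt s.
\]
The $i$th largest of the numbers $2|D_j(\lambda)|$, $j\notin S$, is thus at most $12\delta\sqrt{s/i}\leq\sqrt{m_0/i}$. By Lemma~\ref{lem:cover}, the set
\[
\Phi(\lambda)=\{\lambda'\in\mathcal K:\ a_j(\lambda')\geq2|D_j(\lambda)|\text{ for all }j\notin S\}
\]
is nonempty. It is convex, and $\Phi$ has a closed graph. Kakutani's theorem gives $\lambda\in\Phi(\lambda)$, which is \eqref{eq:tune}.

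Every solution has $a_j-|D_j|\geq a_j/2\geq1/2$ for $j\notin S$. Rounding lowers each $a_j$ by at most $1/(8s)$. It changes each such $D_j$ by at most $2\delta\sqrt s/(8s)\leq1/8$. The claim follows.
\end{proof}

\section{Finite-Sample Properties:}

\subsection{Sufficiency:}

\begin{theorem}
\label{thm:upper}
Let $s\geq2$ and assume \eqref{eq:delta}. For every $\beta\in\Theta(s,18t_0\sqrt s,\infty)$, with probability at least $0.9$, the output of Algorithm 1 is unique and satisfies
\[
\sign(\hb)=\sign(\beta),\qquad\|\hb-\beta\|\leq17t_0\sqrt s.
\]
Algorithm 1 is a $d$-parameter procedure with $d$ as in \eqref{eq:d}. It is also an $M$-menu procedure with $\log M\leq(d-1)\log(8ds\sqrt{m_0}+1)$.
\end{theorem}

\begin{proof}
Let $S_0=\supp\beta$, and let $\Pi$ be the projection onto the span of $Z_{S_0}$. The $2p$ variables $z_j^\top\xi$ and $z_j^\top(I-\Pi)\xi$ are centered Gaussians of variance at most $2$. With probability at least $0.9$, all are at most $t_0$ in absolute value. We work on this event.

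We first recall the standard bound for the pilot. Put $v=\widetilde\beta-\beta$, and let $S_1\supseteq S_0$ have size $s$. Since $\beta$ is feasible in Step 1, we have $\|v_{S_1^c}\|_1\leq\|v_{S_1}\|_1$ and $\|Z^\top Zv\|_\infty\leq2t_0$. Split $S_1^c$ into blocks $S_2,S_3,\ldots$ of size $s$ (the last may be smaller) in decreasing order of $|v_j|$, and put $v'=v_{S_1\cup S_2}$. Then $\sum_{i\geq3}\|v_{S_i}\|\leq\|v_{S_1^c}\|_1/\sqrt s\leq\|v'\|$. Hence
\[
(1-2\delta)\|v'\|^2\leq\ip{Zv'}{Zv}\leq2t_0\sqrt{2s}\,\|v'\|,
\]
and $\|v\|\leq2\|v'\|\leq7t_0\sqrt s$. Step 2 therefore returns $S=S_0$ and the true signs.

Now define a vector $\check\beta$ supported on $S$ by
\[
\check\beta_S=\beta_S+(Z_S^\top Z_S)^{-1}\big\{Z_S^\top\xi-\mu(a_j\tau_j)_{j\in S}\big\}.
\]
By Proposition~\ref{prop:fixed}, $\|\check\beta-\beta\|\leq\frac{17}{16}(t_0+3\mu)\sqrt s=17t_0\sqrt s$. So $\check\beta$ has the signs of $\beta$. For $j\in S$ we have $z_j^\top(y-Z\check\beta)=\mu a_j\tau_j$. For $j\notin S$,
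\[
|z_j^\top(y-Z\check\beta)|=|z_j^\top(I-\Pi)\xi+\mu D_j|\leq t_0+\mu(a_j-\tfrac14)<\mu a_j.
\]
These are the Karush--Kuhn--Tucker conditions, with strict inequality off $S$. Since $Z_S$ is injective, $\check\beta$ is the unique minimizer. The bound on $M$ counts the possible outputs of Step 4.
\end{proof}

\subsection{Necessity:}

Put $\theta=10^{-5}$ and $c_0=\theta^8/1000$, and let $C_0$ be a sufficiently large absolute constant.

\paragraph{Assumption A1:} We have $p\geq2n$, and for some $\nu\geq1$, $\delta_r\leq\nu\sqrt{r/n}$ for all $r\leq3s$.

\paragraph{Assumption A2:} We have $R\geq1$, $b\geq1$ and $\nu^6R^2s\leq c_0n$. Moreover
\[
K:=\frac{s^2}{n\,\nu^{16}R^8}\geq C_0.
\]

\paragraph{Assumption A3:} The procedure is of one of the following types.
\begin{itemize}
\item[(a)] It is a $d$-parameter procedure with $d\log n\leq c_0K$, and $f=0$.
\item[(b)] It is an $M$-menu procedure with $\log M+f\log(2p)\leq c_0K$.
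\end{itemize}

Under these assumptions we construct a prior on signals under which success at level $(R,f)$ is unlikely. The signals have a layer of small coefficients and a layer of large ones. To keep noise variables out, the procedure must shrink the small coefficients (Proposition~\ref{prop:small}). We arrange for this shrinkage to correlate the residual with the few absent predictors of the large layer. Keeping those out requires more shrinkage of the large layer than the error bound permits (Proposition~\ref{prop:large}).

\paragraph{Parameters.} Define
\begin{gather*}
k=\lfloor s/2\rfloor,\qquad \epsilon=\frac{\theta^2}{\nu^4R^2},\qquad m=\lfloor\epsilon^2k^2/n\rfloor,\qquad q=\lfloor\epsilon k/m\rfloor,\qquad h=mq,\\
\Gamma=2R\sqrt k,\qquad\eta=2\nu\sqrt{k/n}.
\end{gather*}
Assumptions A1--A3 give
\begin{equation}
\begin{gathered}
q\geq2,\qquad \max(m,f,\epsilon k/2)\leq h\leq\epsilon k,\qquad\epsilon^2m\geq\theta^8K/18,\\
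R\sqrt s\leq\Gamma\leq\sqrt n/2,\qquad\delta_{3k}\leq\eta\leq0.1.
\end{gathered}
\label{eq:par}
\end{equation}
In particular $n\geq k\geq m\geq\theta^4C_0\nu^8/18$. So $n$, $k/\nu^4$ and $m/\nu^4$ exceed any given constant when $C_0$ is large, and we use this without further comment.

\begin{lem}
\label{lem:pools}
There are disjoint index sets $T$ and $B$ with $|T|=h$, $|B|=k$ and $\|Z_B^\top Z_T\|_F^2\geq hk/(5n)$.
\end{lem}

\begin{proof}
All $\|z_j\|^2$ lie in $[0.9,1.1]$, and $Z^\top Z$ has rank at most $n$. Hence $\|Z^\top Z\|_F^2\geq(\mathrm{tr}\,Z^\top Z)^2/n\geq0.81p^2/n$. The diagonal contributes at most $1.21p\leq0.605p^2/n$. The mean of $(z_i^\top z_j)^2$ over $i\neq j$ is therefore at least $1/(5n)$. Average over random disjoint sets $T$ and $B$.
\end{proof}

\paragraph{The prior.} Put $H=T\cup B$ and $\Sigma=Z_H^\top Z_H$. Split $T$ into $m$ \emph{slots} of size $q$. Draw the following independently:
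\begin{itemize}
\item in slot $i$, a uniform ordered pair $(j_i,j_i')$ of distinct indices; write $J=\{j_i\}$ and $J'=\{j_i'\}$;
\item uniform signs $\tau_j$ for $j\in T$;
\item a uniform label in $\{0,+,-\}$ for each index in $B$, which splits $B$ into $B_0$, $B_+$ and $B_-$;
\item variables $N_j\sim N(0,1)$ and $U_j$ uniform on $[1,2]$, for $j\in H$;
\item a standard Gaussian vector $\xi^\perp$ in the orthogonal complement of the span of $Z_H$, and the seed of the procedure.
\end{itemize}
Define
\[
x=\sum_{j\in T\setminus J}\tau_je_j,\qquad \tau_J=\sum_{j\in J}\tau_je_j,\qquad g=\sqrt{n/m}\;Z_B^\top Z\tau_J .
\]
Regard $g$ as a vector supported on $B$. For $i\in B$ put $\tau_i=\sign(g_i)$, with $\sign(0)=1$. The signal has support $S=(T\setminus J)\cup B_0$ and equals
\begin{equation}
\beta=bn^7x+bn^5g_{B_0}+bn^3\sum_{j\in S}\tau_jU_je_j.
\label{eq:signal}
\end{equation}
The noise is
\[
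\xi=Z_H\Sigma^{-1/2}\psi+\xi^\perp,\qquad
\psi_j=\begin{cases}N_j,&j\in T\cup B_0,\\ \pm\tau_j|N_j|,&j\in B_\pm.\end{cases}
\]
Given $J$, the signs, $B_0$ and $U$, the vector $\psi$ is standard Gaussian. Thus $\xi\sim N(0,I_n)$ is independent of $\beta$, as the model requires. Neither $\beta$ nor $\xi$ involves $J'$.

By Assumption A1, every $I\subseteq B$ satisfies
\begin{equation}
\|g_I\|\leq\nu\sqrt{|I|+m}.
\label{eq:g}
\end{equation}
In particular $\|g\|\leq\nu\sqrt{2k}\leq\sqrt n$, and so $\beta\in\Theta(s,b,2bn^7)$.

Write
\[
\Delta=\beta-\hb,\qquad F=\supp\hb\setminus S,\qquad\zeta=Z^\top\xi,\qquad t=Z^\top(y-Z\hb)=\zeta+\Delta+E\Delta,
\]
with $t=0$ if the procedure abstains. Optimality in \eqref{eq:est} means that
\begin{equation}
\ip{t}{v-\hb}\leq P(v)-P(\hb)\qquad\text{for all }v\in\R^p.
\label{eq:opt}
\end{equation}

\begin{lem}
\label{lem:typical}
With probability at least $0.95$, all of the following hold.
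\begin{itemize}
\item[(i)] $\|\xi\|\leq2\sqrt n$, $\ \|\psi\|\leq2\sqrt k$, $\ \|\zeta_J\|\leq20\sqrt m$, and $|B_0\cup B_+|\geq k/2$.
\item[(ii)] $\ip{g_{B_+}-g_{B_0}}{\psi}\geq k/(150\nu)$.
\item[(iii)] $\|t_{J'}\|^2\leq200\|t_T\|^2/q$.
\item[(iv)] In case (a), $\Omega_\ell(\beta)\geq2bn\max_{j\in S}\Omega_\ell(e_j)$ for all $\ell\leq d$.
\end{itemize}
\end{lem}

\begin{proof}
We show that each item fails with probability at most $0.01$.

(i) Use Markov's inequality for $\|\zeta_J\|^2$, whose mean is at most $1.1m$. Use Chebyshev's inequality for the other three bounds.

(ii) Let $V=Z_T^\top Z_BZ_B^\top Z_T$, so that $\|V\|\leq2\nu^2k/n$ and $\|g\|^2=(n/m)\,\tau_J^\top V\tau_J$. Each index of $T$ lies in $J$ with probability $m/h$. Lemma~\ref{lem:pools} then gives $\mathbb E\|g\|^2\geq k/5$. The diagonal part of $\tau_J^\top V\tau_J$ is a sum of $m$ independent terms and has variance at most $m\|V\|^2$. Given $J$, the off-diagonal part has mean zero and variance at most $2m\|V\|^2$. So $\mathrm{Var}\|g\|^2\leq12\nu^4k^2/m$, and $\|g\|^2\geq k/10$ except with probability $1200\nu^4/m$.

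Suppose that $\|g\|^2\geq k/10$. Let $I$ contain the $\lfloor k/(40\nu^2)\rfloor$ largest entries of $g$ in absolute value, and note that $|I|\geq m$. By \eqref{eq:g}, $\|g_I\|^2\leq2\nu^2|I|\leq k/20$. All other entries are at most $\sqrt2\nu$ in absolute value, and their squares sum to at least $k/20$. Hence $\|g\|_1\geq k/(30\nu)$.

Given $g$, the left side of (ii) is a sum of independent terms. Its mean is $\frac13\sqrt{2/\pi}\,\|g\|_1\geq k/(120\nu)$, and its variance is at most $\|g\|^2\leq2\nu^2k$. Chebyshev's inequality applies.

(iii) The vector $t$ does not involve $J'$. Given everything except $J'$, each $j_i'$ is uniform on the other $q-1$ indices of its slot. The conditional mean of $\|t_{J'}\|^2$ is thus at most $2\|t_T\|^2/q$. Apply Markov's inequality.

(iv) Fix $\ell$, and let $j$ maximize $\Omega_\ell(e_j)$ over $S$. This index does not depend on $U$. Condition on everything except $U_j$. If two values of $U_j$ differ by $\gamma$, the triangle inequality shows that the two values of $\Omega_\ell(\beta)$ sum to at least $bn^3\gamma\,\Omega_\ell(e_j)$. The values of $U_j$ that violate (iv) for this $\ell$ therefore form a set of diameter at most $4/n^2$. Take a union bound over $\ell\leq d\leq n$.
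\end{proof}

Let $\mathcal G$ be the event that the procedure succeeds at level $(R,f)$ and that (i)--(iv) hold. On $\mathcal G$, the error $\Delta$ is supported on $S\cup F$, we have $|H\cup F|\leq3k$, and $\|\Delta\|\leq\Gamma$. Since $\zeta_H=\Sigma^{1/2}\psi$ and $\|\Sigma^{1/2}-I\|\leq\eta$, it follows that
\begin{equation}
\|t_H-\psi-\Delta_H\|\leq2\eta\Gamma,\qquad\|t_H\|\leq3\Gamma.
\label{eq:t}
\end{equation}
Also $\|y-Z\hb\|\leq\|\xi\|+2\Gamma\leq3\sqrt n$. This gives the crude bound
\begin{equation}
|\ip tv|\leq6\sqrt n\,\|v\|\qquad\text{whenever }\supp v\subseteq H\cup F.
\label{eq:crude}
\end{equation}

The next lemma is the only place where the limits on $d$ and $M$ enter through the penalty. We compare two outcomes of the experiment and mark the quantities of the second with a star.

\begin{lem}
\label{lem:color}
Each outcome in $\mathcal G$ can be given one of at most $\exp(12c_0K)$ colors, and a real number called its height, with the following property. If two outcomes have the same color and the starred one is not higher, then
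\begin{equation}
F^*=F\qquad\text{and}\qquad\ip{t}{\beta^*-\beta}\leq7bn.
\label{eq:compare}
\end{equation}
\end{lem}

\begin{proof}
It suffices to arrange that $F^*=F$ and $\ip t{\hb^*-\hb}\leq b$. Indeed, \eqref{eq:crude} then gives $|\ip t{\Delta^*-\Delta}|\leq12\sqrt n\,\Gamma\leq6n$.

In case (b), the color is the pair formed by the chosen index $\ell$ and the set $F$. The height is $\Omega_\ell(\hb)$. There are at most $M(2p)^f$ colors, and \eqref{eq:opt} gives $\ip t{\hb^*-\hb}\leq0$.

In case (a), $F$ is empty and all heights are zero. For each $\ell$, let $j(\ell)$ be the first index maximizing $\Omega_\ell(e_j)$ over $S$, and call the maximum $\omega_\ell$. If $\omega_\ell=0$, then $\Omega_\ell(\hb)=0$, and we record a special symbol. Otherwise, $\Omega_\ell(\Delta)\leq\sqrt s\,\Gamma\omega_\ell\leq n\omega_\ell$, so (iv) yields
\[
bn\leq\Omega_\ell(\hb)/\omega_\ell\leq\|\hb\|_1\leq3bn^8.
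\]
Cover this range by at most $n^{10}$ intervals whose endpoints have ratio $1+n^{-9}$. Record $j(\ell)$ and the interval that contains $\Omega_\ell(\hb)/\omega_\ell$. The color is the list of these $d$ records, so there are at most $n^{12d}$ colors.

Equal colors imply $\Omega_\ell(\hb^*)\leq(1+n^{-9})\Omega_\ell(\hb)$ for every $\ell$. Let $P$ be the penalty of the unstarred outcome. Apply \eqref{eq:opt} with $v=\hb^*$, then with $v=0$, and use \eqref{eq:crude}:
\[
\ip t{\hb^*-\hb}\leq n^{-9}P(\hb)\leq n^{-9}\ip t\hb\leq n^{-9}\cdot6\sqrt n\cdot3bn^7\sqrt n\leq b.\qedhere
\]
\end{proof}

Call two points of $\{0,1\}^N$ \emph{nearly opposite} if they agree in at most $\epsilon N$ coordinates.

\begin{lem}
\label{lem:cube}
A subset of $\{0,1\}^N$ with no nearly opposite pair has uniform measure at most $\exp(-\epsilon^2N/2)$.
\end{lem}

\begin{proof}
Let $\varphi$ be the Hamming distance to the set. It vanishes on the set and exceeds $\epsilon N$ on the antipodal set, which has the same measure. On one of these two sets, $\varphi$ deviates from its mean by at least $\epsilon N/2$ in a fixed direction. The bounded differences inequality \citep{mcdiarmid1989} bounds the probability of a one-sided deviation of size $\gamma$ by $\exp(-2\gamma^2/N)$.
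\end{proof}

Let $\mathcal H$ be the event $\{\ip{g_{B_0}}{\Delta}\geq k/(300\nu)\}$, on which the small coefficients are shrunk. Put
\[
\kappa=\exp(12c_0K-\epsilon^2m/2).
\]

\begin{prop}
\label{prop:small}
Under Assumptions A1--A3, $\PP(\mathcal G\setminus\mathcal H)\leq\kappa$.
\end{prop}

\begin{proof}
Condition on the set $B_-$ and on all the primitive variables other than the labels. The labels on $B\setminus B_-$ then form a uniform point of a cube, and they determine the outcome. By (i), we may assume that this cube has dimension at least $k/2\geq m$. By Lemmas~\ref{lem:color} and~\ref{lem:cube}, it suffices to show that no two outcomes in $\mathcal G\setminus\mathcal H$ of the same color are nearly opposite.

Suppose that two are, and star one that is not higher than the other. They share $x$, $g$, $\tau$ and $U$. The last terms of \eqref{eq:signal} differ by a vector of norm at most $2bn^3\sqrt n$. So \eqref{eq:compare} and \eqref{eq:crude} give
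\begin{equation}
\ip t{g_{B_0^*}-g_{B_0}}\leq\frac{7bn+12bn^4}{bn^5}\leq1.
\label{eq:up1}
\end{equation}

Let $I\subseteq B\setminus B_-$ be the set where the two labelings agree, so that $|I|\leq\epsilon k$. Outside $I$, the sets $B_0$ and $B_+$ are exchanged. By \eqref{eq:t},
\begin{align*}
\ip t{g_{B_0^*}-g_{B_0}}
&\geq\ip t{g_{B_+}-g_{B_0}}-3\Gamma\|g_I\|\\
&\geq\ip\psi{g_{B_+}-g_{B_0}}-\ip{g_{B_0}}\Delta-\Gamma\|g_{B_+\cap F}\|-2\eta\Gamma\|g\|-3\Gamma\|g_I\|.
\end{align*}
The second line uses that $\Delta$ vanishes on $B_+\setminus F$. By \eqref{eq:par} and \eqref{eq:g}, both $\|g_I\|$ and $\|g_{B_+\cap F}\|$ are at most $\nu\sqrt{2\epsilon k}$. The last three terms are therefore at most
\[
8\sqrt2\,\nu R\sqrt\epsilon\,k+8\sqrt2\,\nu^2R\sqrt{k/n}\;k\leq23\theta k/\nu
\]
in total. Since (ii) holds and $\mathcal H$ fails,
\[
\ip t{g_{B_0^*}-g_{B_0}}\geq\Big(\frac1{150}-\frac1{300}-23\theta\Big)\frac k\nu>1.
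\]
This contradicts \eqref{eq:up1}.
\end{proof}

\begin{prop}
\label{prop:large}
Under Assumptions A1--A3, $\PP(\mathcal G\cap\mathcal H)\leq\kappa$.
\end{prop}

\begin{proof}
Condition on the unordered pairs $\{j_i,j_i'\}$ and on all the other primitive variables. The orders of the pairs form a uniform point of $\{0,1\}^m$, and they determine the outcome. As before, suppose that two outcomes in $\mathcal G\cap\mathcal H$ have the same color and are nearly opposite. Star one that is not higher than the other.

In each outcome, the last two terms of \eqref{eq:signal} have total norm at most $2bn^5\sqrt n$. So \eqref{eq:compare} and \eqref{eq:crude} give
\begin{equation}
\ip t{x^*-x}\leq\frac{7bn+24bn^6}{bn^7}\leq1.
\label{eq:up2}
\end{equation}

Call a slot \emph{reversed} if its order differs between the two outcomes. All but at most $\epsilon m$ slots are reversed, and
\[
x^*-x=\sum_{i\text{ reversed}}\big(\tau_{j_i}e_{j_i}-\tau_{j_i'}e_{j_i'}\big).
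\]
In a reversed slot we have $j_i\in S^*$, and hence $j_i\notin F^*=F$. Since also $j_i\notin S$, this gives $\Delta_{j_i}=0$. At these indices $t$ thus agrees with $\widetilde t=\zeta+E\Delta$, and
\begin{equation}
\ip t{x^*-x}\geq\ip{\tau_J}{\widetilde t}-\sqrt{\epsilon m}\,\|\widetilde t_J\|-\sqrt m\,\|t_{J'}\|.
\label{eq:low2}
\end{equation}

Put $A=k\sqrt{m/n}$, and note that $m\leq\epsilon A$. Split $\Delta=\Delta_{B_0}+\Delta_{T\cup F}$. The first part gives the main term. By the definitions of $g$ and $\mathcal H$,
\[
\ip{\tau_J}{E\Delta_{B_0}}=\sqrt{m/n}\,\ip{g_{B_0}}\Delta\geq\frac A{300\nu}.
\]
The remaining contributions to \eqref{eq:low2} are bounded as follows:
\begin{align*}
|\ip{\tau_J}{E\Delta_{T\cup F}}|&\leq\sqrt m\,\nu\sqrt{2h/n}\;\Gamma\leq3\theta A/\nu,\\
|\ip{\tau_J}\zeta|+\sqrt{\epsilon m}\,\|\zeta_J\|&\leq40m\leq40\theta A/\nu,\\
\sqrt{\epsilon m}\,\|(E\Delta)_J\|&\leq\sqrt{\epsilon m}\,\eta\Gamma=4\theta A/\nu,\\
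\sqrt m\,\|t_{J'}\|&\leq3\Gamma m\sqrt{200/h}\leq120\,mR/\sqrt\epsilon\leq120\theta A/\nu.
\end{align*}
The first line uses $|T\cup F|\leq2h$, and the second uses (i). The fourth uses (iii), \eqref{eq:t} and $h\geq\epsilon k/2$. Altogether,
\[
\ip t{x^*-x}\geq\Big(\frac1{300}-167\theta\Big)\frac A\nu>1,
\]
because $A/\nu\geq m/\nu$ is large. This contradicts \eqref{eq:up2}. Lemmas~\ref{lem:color} and~\ref{lem:cube} now give the claim.
\end{proof}

\begin{theorem}
\label{thm:lower}
Under Assumptions A1--A3, there is a vector $\beta\in\Theta(s,b,2bn^7)$ at which the procedure succeeds at level $(R,f)$ with probability at most $0.1$.
\end{theorem}

\begin{proof}
By \eqref{eq:par} and the choice of $c_0$, we have $\kappa\leq\exp(-\theta^8K/72)\leq0.025$. Propositions~\ref{prop:small} and~\ref{prop:large} give $\PP(\mathcal G)\leq0.05$. By Lemma~\ref{lem:typical}, the probability of success averaged over the prior is at most $0.1$. The same bound must then hold at some signal.
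\end{proof}

\subsection{The Number of Tuning Parameters:}

Let $d^*$ be the least $d\geq1$ for which some $d$-parameter procedure succeeds at level $(17t_0,0)$, with probability at least $0.9$, at every $\beta\in\Theta(s,18t_0\sqrt s,\infty)$. Define $M^*$ in the same way for menu procedures.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Suppose that Assumption A1 holds, $s\geq2$ and $\nu^6s\log^3p\leq cn$. Then
\begin{gather*}
\frac{c\,s^2}{n\,\nu^{16}\log^5p}\ \leq\ d^*\ \leq\ 1+\frac{C\nu^2s^2\log^4p}{n},\\
\frac{c\,s^2}{n\,\nu^{16}\log^4p}\ \leq\ 1+\log M^*\ \leq\ 1+\frac{C\nu^2s^2\log^5p}{n}.
\end{gather*}
The upper bounds are attained by Algorithm 1, which does not use $\beta$.
\end{theorem}

\begin{proof}
For small $c$, condition \eqref{eq:delta} holds with $\delta=\nu\sqrt{3s/n}$. Either $L=0$ or $m_0\leq864\nu^2s^2/n$, and always $L\leq\log_2p$. Theorem~\ref{thm:upper} and \eqref{eq:d} give the upper bounds.

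For the lower bounds, take $R=17t_0$ and $b=18t_0\sqrt s$. Then $R^2$ has the order of $\log p$, and $\nu^6R^2s\leq c_0n$. If $K\geq C_0$, Theorem~\ref{thm:lower} gives $d^*\log n>c_0K$ and $\log M^*>c_0K$. If $K<C_0$, both lower bounds are at most $1$ for small $c$.
\end{proof}

\begin{rmk}
Let $W^{1/2}X$ have independent standard normal entries, with $p\geq2n$ and $27s\log p\leq n$. For $|F|=r$, the singular values of $Z_F$ lie within $(\sqrt r+\gamma)/\sqrt n$ of $1$, except with probability $2e^{-\gamma^2/2}$ \citep{davidson2001}. Take $\gamma=2\sqrt{r\log p}$ and a union bound over $F$ and $r\leq3s$. This shows that Assumption A1 holds with $\nu=9\sqrt{\log p}$, with probability at least $1-4/p$.
\end{rmk}

Knowing that the signal has group and fusion structure does not remove the obstruction. Partition the predictors into $G$ groups of consecutive indices. Let $O\in\R^{p\times G}$ have the normalized group indicators as its columns. A vector $O\vartheta$ with sparse $\vartheta$ is sparse, group sparse and piecewise constant.

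\begin{cor}
\label{cor:fused}
Suppose that the design $ZO$, with $G$ in place of $p$, satisfies Assumptions A1 and A2. Consider any $d$-parameter procedure on $\R^p$ with $d\log n\leq c_0K$. There is $\beta=O\vartheta$ with $\vartheta\in\Theta(s,b,2bn^7)$ at which the following event has probability at most $0.1$: the estimate has no false nonzero entry, has no false jump between neighbors, and satisfies $\|\hb-\beta\|\leq R\sqrt s$.
\end{cor}

\begin{proof}
If $\hb$ has no false jump, then $\hb=O\widehat\vartheta$ for some $\widehat\vartheta$. This vector minimizes the criterion with design $ZO$ and seminorms $\Omega_\ell(O\,\cdot)$. Consider the procedure that returns $\widehat\vartheta$ in this case and abstains otherwise. Since $O$ is an isometry, it succeeds at level $(R,0)$ on the stated event. Apply Theorem~\ref{thm:lower}.
\end{proof}

If $W^{1/2}X$ is a standard Gaussian matrix, so is $W^{1/2}XO$. Corollary~\ref{cor:fused} applies in particular to \eqref{eq:awgf} with any nonrandom weights and any rule for choosing $(\lambda_1,\lambda_2,\lambda_3)$.

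Finally, we explain why general convex penalties are counted by bits and not by multipliers. Without homogeneity, a real multiplier can encode an entire estimate.

\begin{prop}
\label{prop:two}
For any finite set $\{v_1,\ldots,v_N\}\subset\R^p$ there are convex functions $\Omega_1$ and $\Omega_2$ with the following property. For every $y$ and every $i$, some penalty $\lambda_1\Omega_1+\lambda_2\Omega_2$ with $\lambda_1,\lambda_2\geq0$ makes $v_i$ the unique solution of \eqref{eq:est}.
\end{prop}

\begin{proof}
Choose a linear function $\varphi$ whose values $c_i=\varphi(v_i)$ are distinct. Choose $\gamma>0$ with $\gamma\|v_i-v_j\|\leq(c_i-c_j)^2/2$ for all $i,j$, and put
\[
\Psi(v)=\max_j\big\{c_j\varphi(v)-c_j^2/2+\gamma\|v-v_j\|\big\}.
\]
Then $\Psi(v)-c_i\varphi(v)\geq-c_i^2/2+\gamma\|v-v_i\|$, with equality at $v_i$. Let $\bar c=\max_j|c_j|$, $\Omega_1=\Psi+\bar c\varphi$ and $\Omega_2=-\varphi$. The multipliers $\mu(1,\bar c+c_i)$ give the penalty $\mu(\Psi-c_i\varphi)$. It makes $v_i$ the unique minimizer once $\mu\gamma>\|Z^\top(y-Zv_i)\|$.
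\end{proof}

On a bounded signal class, two such penalties can reproduce any estimator rounded to a finite grid. The restriction to seminorms in Assumption A3(a) therefore cannot be dropped.

\section{Conclusions:}

Take a design with nearly optimal restricted isometry and $p\geq2n$, and let $s$ be below $n$ by a logarithmic factor. Uniform selection at the usual estimation rate then needs about $\max(1,s^2/n)$ data-driven multipliers of seminorms, and that many suffice. Well beyond square-root sparsity, no fixed number of seminorm penalties can replace adaptive weights, however the penalties are designed or tuned. One weight per predictor is more than is needed.

The scope of these results should be stated plainly. They concern one fixed design and all signals, and so they do not conflict with the success of the LASSO at a fixed signal under a random design. They concern the minimizer itself, before any thresholding or refitting. The pilot in Algorithm 1 already identifies the support, so the upper bound measures how much of that information must enter the penalty. The lower bound uses signals with very unequal entries. Its constants and logarithmic powers are far from optimal, and it makes no numerical claim about data of moderate size.

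Three questions remain open. The first is the exact power of the logarithm. The second is whether the lower bound persists for signals whose nonzero entries are all of comparable size. The third is how many parameters are needed when the error may exceed the usual rate by a factor larger than $(s^2/n)^{1/8}$, where Theorem~\ref{thm:lower} no longer applies.

\begin{thebibliography}{99}

\bibitem[Cand\`es and Tao(2007)]{candes2007}
Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Annals of Statistics}, 35:2313--2351.

\bibitem[Celentano and Montanari(2022)]{celentano2022}
Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Annals of Statistics}, 50:170--196.

\bibitem[Chen et al.(2026)]{chen2026}
Chen, Z., Li, J., Tian, K., and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

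\bibitem[Cormode and Muthukrishnan(2005)]{cormode2005}
Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. \emph{Journal of Algorithms}, 55:58--75.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, pages 317--366. North-Holland.

\bibitem[Fan and Li(2001)]{fan2001}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96:1348--1360.

\bibitem[Fan et al.(2014)]{fan2014}
Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Annals of Statistics}, 42:819--849.

\bibitem[Graczyk et al.(2023)]{graczyk2023}
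Graczyk, P., Schneider, U., Skalski, T., and Tardivel, P. (2023). A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158.

\bibitem[Indyk et al.(2010)]{indyk2010}
Indyk, P., Ngo, H. Q., and Rudra, A. (2010). Efficiently decodable non-adaptive group testing. In \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}, pages 1126--1142.

\bibitem[Kleitman(1966)]{kleitman1966}
Kleitman, D. J. (1966). On a combinatorial conjecture of Erd\H{o}s. \emph{Journal of Combinatorial Theory}, 1:209--214.

\bibitem[Lee et al.(2015)]{lee2015}
Lee, J. D., Sun, Y., and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. \emph{Electronic Journal of Statistics}, 9:608--642.

\bibitem[Loh and Wainwright(2017)]{loh2017}
Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Annals of Statistics}, 45:2455--2482.

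\bibitem[Lv and Fan(2009)]{lv2009}
Lv, J. and Fan, Y. (2009). A unified approach to model selection and sparse recovery using regularized least squares. \emph{Annals of Statistics}, 37:3498--3528.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

\bibitem[Oymak et al.(2015)]{oymak2015}
Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Transactions on Information Theory}, 61:2886--2908.

\bibitem[Reed and Pramanik(2026)]{reed2026}
Reed, B. and Pramanik, P. (2026). Modeling educational performance using school demographics and teacher characteristics. arXiv preprint, June 2026.

\bibitem[Su et al.(2017)]{su2017}
Su, W., Bogdan, M., and Cand\`es, E. (2017). False discoveries occur early on the Lasso path. \emph{Annals of Statistics}, 45:2133--2150.

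\bibitem[van de Geer et al.(2011)]{vandegeer2011}
van de Geer, S., B\"uhlmann, P., and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower b
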